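# Stochastic Approximation Monte Carlo under Slow Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation Monte Carlo (SAMC) learns the masses of finitely many subregions by reweighting a Metropolis-Hastings sampler. The convergence theorem of Liang, Liu and Carroll (2007) assumes a compact sample space, confines the log-weights to a compact set, and rests on a minorisation condition. In this paper, we replace all three requirements by one condition on the averaged total variation rate $\beta(n)$ of the unweighted sampler. For the standard gain $t_0/\max(t_0,t)$, SAMC converges almost surely if $\beta(n)=O(n^{-\alpha})$ with $\alpha>\kappa t_0$. This holds for any initial weights and any initial state from which the sampler can move. The constant $\kappa$ is explicit, and equals $1-1/m$ for uniform sampling of $m$ subregions. The exponent is optimal to within one: when $\kappa t_0>1$, we construct a sampler that mixes at every order $\alpha<\kappa t_0-1$ and for which the log-weights are unbounded with positive probability. For gains $\{t_0/\max(t_0,t)\}^a$ with $0<a<1$, a rate $\exp(-cn^b)$ is sufficient if $b>1-a$ and is not sufficient if $b<1-a$.

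**Keywords:** Adaptive Markov Chain Monte Carlo; Dirichlet Form; Stability; Stochastic Approximation; Subgeometric Ergodicity; Wang-Landau Algorithm.

## 1 Introduction

Consider the problem of computing, up to a common factor, the integrals

$$g_i=\int_{E_i}\psi(x)\,dx,\qquad i=1,\ldots,m, \tag{1}$$

where $\psi$ is a positive integrable function on a sample space $\mathcal X$ and $E_1,\ldots,E_m$ is a partition of $\mathcal X$. Densities of states and Bayes factors are both of this form. Building on Wang and Landau (2001), Liang, Liu and Carroll (2007) introduced the stochastic approximation Monte Carlo (SAMC) algorithm for this problem.

Let $J(x)$ be the index of the subregion containing $x$, and let $e(x)$ be the $J(x)$th unit vector of $\mathbb R^m$. Let $\pi$ be a vector of positive desired sampling frequencies summing to one, and let $\{\gamma_t\}$ be a sequence of gains. Write $K_\theta$ for the Metropolis-Hastings (MH) kernel with a fixed proposal density $q$ and target $p_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}$.

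**The SAMC algorithm:**

(a) Draw $X_{t+1}$ from $K_{\theta_t}(X_t,\cdot)$.

(b) Set $\theta_{t+1}=\theta_t+\gamma_{t+1}\{e(X_{t+1})-\pi\}$.

Liang, Liu and Carroll proved that $\theta_{ti}$ converges to $\log(g_i/\pi_i)$, up to an additive constant, when $\gamma_t=t_0/\max(t_0,t)$. They assumed that $\mathcal X$ is compact and that $\theta_t$ can be kept in a compact set by adding constant vectors, and their proof uses a minorisation condition on all of $\mathcal X$. They also raised the question of whether convergence survives without minorisation, as it does for the MH algorithm. Later theory has followed two main approaches.

The first approach is to stabilise the recursion. This can be done by varying truncations (Andrieu, Moulines and Priouret, 2005; Liang, 2010; Song, Wu and Liang, 2014) or by expanding projections (Andrieu and Vihola, 2014). The hypotheses are typically checked through geometric drift conditions for the family $\{K_\theta\}$. Atchadé and Fort (2010, 2012) allow subgeometric kernels in adaptive MCMC, under drift conditions that are uniform in the parameter.

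The second approach is to show that the recursion stabilises itself. Atchadé and Liu (2010) and Jacob and Ryder (2014) treat gains that are reduced when the histogram is flat, and Andrieu, Tadić and Vihola (2015) give general criteria based on joint drift functions. The results closest to ours are those of Fort, Jourdain, Kuhn, Lelièvre and Stoltz (2015) and Fort, Jourdain, Lelièvre and Stoltz (2017). They prove convergence of the untruncated Wang-Landau algorithm with square-summable gains. They assume that the target is bounded above and below and that the proposal density is bounded below, so that every $K_\theta$ is uniformly ergodic.

In this paper, we ask how slowly the sampler may mix. The answer depends on the total gain $\Gamma_t=\gamma_1+\cdots+\gamma_t$. Roughly, adaptation can inflate the probability of a rare set by a factor $e^{\kappa\Gamma_t}$ in $t$ iterations, for an explicit constant $\kappa$. We show that, for regular gains, SAMC converges if the unweighted sampler forgets its starting point somewhat faster than $e^{-\kappa\Gamma_t}$. We also show that for the usual gains this requirement cannot be weakened by much. Thus minorisation is unnecessary, but ergodicity alone is not enough.

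Section 2 gives the conditions and the convergence result. Section 3 describes two examples in which SAMC fails. Section 4 discusses what remains open. The formal statements and all proofs are in the Appendix.

## 2 Convergence under a Mixing Condition

Let $\mathcal X$ carry a countably generated $\sigma$-field and a $\sigma$-finite measure $dx$. No topology is needed. We assume $m\ge2$ and $g_i>0$ for all $i$. Write $p$ for the probability density proportional to $\psi$, and $K=K_0$ for the unweighted MH kernel. We measure mixing by the absolute regularity coefficient

$$\beta(n)=\int\|K^n(x,\cdot)-p\|\,p(dx), \tag{2}$$

where $\|\nu\|=\sup_A|\nu(A)|$. For real $s$, put $\beta(s)=\beta(\lfloor s\rfloor)$. Define

$$\kappa=\max_u\Big\{1-\sum_{i=1}^m u_i\pi_i-\max_{1\le i\le m}(u_i-\pi_i)\Big\}, \tag{3}$$

where $u$ ranges over probability vectors. Then $1-\sum_i\pi_i^2\le\kappa<1$, and $\kappa=1-1/m$ when $\pi$ is uniform. We use two conditions.

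**(G)** The sequence $\gamma_t$ is positive and non-increasing, $t\gamma_t$ is non-decreasing, and $\gamma_t=O(t^{-a})$ for some $a>0$.

**(M)** For some $\varepsilon\in(0,1)$ and all large $t$, $\ \beta(t^{1-\varepsilon})\le\exp\{-(\kappa+\varepsilon)\Gamma_t\}$.

Theorem A.1 shows that under (G) and (M), provided the sampler can move from its initial state,

$$\theta_{ti}\to\breve\theta_i:=C_0+\log g_i-\log\pi_i\quad\text{almost surely},\qquad i=1,\ldots,m, \tag{4}$$

where $C_0$ is determined by $\sum_i\breve\theta_i=\sum_i\theta_{0i}$. The algorithm is run exactly as in (a) and (b), with no truncation.

**Remark:** Adding a constant vector to $\theta_t$ changes neither the samples nor the differences $\theta_{ti}-\theta_{tj}$, so (4) also describes the version of Liang, Liu and Carroll (2007). Kronecker's lemma and $\gamma_t\ge\gamma_1/t$ show that (4) implies convergence of the realized sampling frequencies to $\pi$. Condition (M) may be checked for any one fixed $K_\theta$ in place of $K$, by absorbing $\theta$ into $\psi$.

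The gains

$$\gamma_t=\Big\{\frac{t_0}{\max(t_0,t)}\Big\}^a,\qquad t_0>0,\quad 0<a\le1, \tag{5}$$

satisfy (G). Three cases are of particular interest.

• *Geometric mixing.* If $\beta(n)$ decays geometrically, then (M) holds for every gain satisfying (G). This covers the minorisation condition of Liang, Liu and Carroll (2007).

• *The standard gain.* If $a=1$, then $\Gamma_t=t_0\log t+O(1)$. Hence (M) holds when $\beta(n)=O(n^{-\alpha})$ for some $\alpha>\kappa t_0$.

• *Slowly decreasing gains.* If $a<1$, then $\Gamma_t=O(t^{1-a})$. Hence (M) holds when $\beta(n)=O(\exp(-cn^b))$ for some $c>0$ and $b>1-a$. The gains need not be square-summable.

## 3 Two Counterexamples

In both examples $\pi$ is arbitrary, the sample space is countable, and $K$ is irreducible, aperiodic and positive recurrent. The mechanism is a ratchet. While the sampler waits at a state, the weight of that subregion grows, and this pays for a move to a state of much smaller probability. Transience caused by adaptation is known in other models; see Łatuszyński, Roberts and Rosenthal (2013) and Amir, Benjamini, Gurel-Gurevich and Kozma (2020). Here the adaptation rule is fixed to be that of SAMC, and the mixing rates nearly meet (M).

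**Example 1** Take (5) with $a=1$ and $\kappa t_0>1$. Let $\mathcal X=\{0,1,2,\ldots\}$, and let $u^*$ attain the maximum in (3). Choose $J$ to take every value, with asymptotic frequencies $u^*$. For $x\ge1$, put

$$T_x=e^{x^4/t_0},\qquad \bar W_x=\sum_{y=1}^x\{y^4-(y-1)^4\}e(y),\qquad \bar\theta_x=\bar W_x-x^4\pi .$$

From $x\ge1$, propose $x+1$ with probability $1/(4T_x)$, propose each element of the set $\{0,x-1\}$ with probability $1/(4x^2T_x)$, and otherwise propose $x$. Define $\psi(1)=1$ and

$$\frac{\psi(x+1)q(x+1,x)}{\psi(x)q(x,x+1)}=\exp\{\bar\theta_{x,J(x+1)}-\bar\theta_{x,J(x)}+x^2\}. \tag{6}$$

Finally, set $\psi(0)=\sum_{x\ge1}\psi(x)$, which is shown to be finite in the Appendix. For $x\ge1$ set $q(0,x)=\psi(x)q(x,0)/\psi(0)$, and put the remaining mass on $q(0,0)$.

This sampler has $\beta(n)=O(n^{-\alpha})$ for every $\alpha<\kappa t_0-1$. Nevertheless, with positive probability, $X_t\to\infty$ and $\theta_t$ is unbounded.

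**Example 2** Take (5) with $a<1$, let $0<b<1-a$, and put $\nu=1/b-1$. Let $\mathcal X=\{1,2,\ldots\}$ and $\psi(x)=2^{-x}$. Let $J(x)=x$ for $x\le m$, and let $J$ alternate between 1 and 2 for $x>m$. From $x$, propose $x+1$ with probability $1/4$, propose $x-1$ with probability $x^{-\nu}/4$ if $x\ge2$, and otherwise propose $x$.

This sampler has $\beta(n)=O(\exp(-cn^b))$ for some $c>0$, and SAMC fails in the same way.

## 4 Discussion

For the gains (5) with $a<1$, the critical stretched-exponential order of mixing is exactly $1-a$. For the standard gain with $\kappa t_0>1$, the critical polynomial order lies between $\kappa t_0-1$ and $\kappa t_0$. We have not located it within this interval, and we have not treated the boundary case $b=1-a$.

Liang, Liu and Carroll (2007) report that $t_0$ is often chosen between $2m$ and $100m$. With uniform $\pi$, Example 1 applies throughout that range. A large $t_0$ helps exploration, but it also increases the order of mixing needed for a general guarantee.

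Both examples use partitions in which several subregions interleave in the tail. Weaker conditions may suffice for special partitions, such as those with a single unbounded subregion. The examples concern the untruncated algorithm and say nothing against truncated versions.

## Appendix: Theorems and Proofs

Part I states the theorems, and part II contains five lemmas. Parts III and IV prove the two theorems.

### I. Convergence and Non-Convergence Theorems

**Theorem A.1** *In the setting of Section 2, assume (G) and (M). Let $\theta_0\in\mathbb R^m$ be arbitrary, and let $X_0$ be any point from which $K$ accepts a proposal with positive probability. Then (4) holds. In particular, for the gains (5), it holds from such starting values in each of the following cases:*

*(i) $a=1$ and $\beta(n)=O(n^{-\alpha})$ for some $\alpha>\kappa t_0$;*

*(ii) $a<1$ and $\beta(n)=O(\exp(-cn^b))$ for some $c>0$ and $b>1-a$.*

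**Theorem A.2** *In Example 1, $\beta(n)=O(n^{-\alpha})$ for every $\alpha<\kappa t_0-1$. In Example 2, $\beta(n)=O(\exp(-cn^b))$ for some $c>0$. In both examples, for every $(X_0,\theta_0)$,*

$$P\{X_t\to\infty\ \text{and}\ \sup_t|\theta_t|=\infty\}>0 .$$

### II. Auxiliary Results

In this part we assume (G) and (M), we fix $\theta_0$, and we take $X_0\sim p$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $t$, on the horizon $T$, or on the small exponent $\varsigma$ used below. We write $p(u)$ for $\int u\,dp$.

Condition (G) gives $\gamma_t\ge\gamma_1/t$ and $\gamma_{t+1}/\gamma_t\ge t/(t+1)$. Also, $\Gamma_t/\sum_{k\le t}k^{-1}$ is non-decreasing, being a running weighted average of the non-decreasing sequence $k\gamma_k$. Hence, for fixed $\varsigma\in(0,1)$ and large $T$,

$$\gamma_{t+1}/\gamma_t\ge1-C\gamma_{t+1},\qquad \Gamma_{2t}-\Gamma_t\ge\gamma_1/2,\qquad \Gamma_{\lceil T^\varsigma\rceil}\le2\varsigma\Gamma_T. \tag{7}$$

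The accepted moves of $K_\theta$ have density $k_\theta(x,x')=e^{\theta_{J(x)}}c_\theta(x,x')/p(x)$, where

$$c_\theta(x,x')=\min\{e^{-\theta_{J(x)}}p(x)q(x,x'),\ e^{-\theta_{J(x')}}p(x')q(x',x)\}$$

is symmetric. The Dirichlet form is $\mathcal E_\theta(u)=\frac12\iint\{u(x)-u(x')\}^2p_\theta(dx)K_\theta(x,dx')$.

The iterates lie in the hyperplane $\mathcal H=\{\theta:\sum_i\theta_i=\sum_i\theta_{0i}\}$. Define

$$V(\theta)=\log\Big\{\frac1m\sum_ie^{\theta_i-\breve\theta_i}\Big\},\qquad v_i(\theta)=\frac{\partial V}{\partial\theta_i},\qquad v(\theta,x)=v_{J(x)}(\theta).$$

On $\mathcal H$, the function $V$ is non-negative, vanishes only at $\breve\theta$, and has compact sublevel sets. Moreover $0<v_i<1$, and $v_i(\theta)e^{-\theta_i}$ lies between two constant multiples of $\exp(-\max_j\theta_j)$.

For $w\in\mathbb R^m$, put

$$s(w)=\sum_iw_i,\qquad\theta(w)=\theta_0+w-s(w)\pi,\qquad \ell(w)=\sum_i(1-\pi_i)w_i,$$

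and $A(x,w)=\exp\{\ell(w)-\theta_{J(x)}(w)\}$. With $W_t=\sum_{k=1}^t\gamma_ke(X_k)$, we have $\theta_t=\theta(W_t)$. Direct calculation and (3) give

$$A(x,w+he(x))=A(x,w)\quad(h\in\mathbb R),\qquad v(\theta(w),x)A(x,w)\le Ce^{\kappa s(w)}\quad(w\ge0). \tag{8}$$

The first lemma keeps account of the work done by the changing weights, in the spirit of Jarzynski (1997).

**Lemma 1** *For any positive gains, $P(X_t\in dx,\,W_t=w)\le CA(x,w)\,p(dx)$, with $C=\exp(\max_i\theta_{0i})$.*

PROOF: This holds at $t=0$. The measure $A(x,w)p(dx)$ is invariant for $K_{\theta(w)}$, so the bound passes from $(X_t,W_t)$ to $(X_{t+1},W_t)$. Since $W_t=W_{t+1}-\gamma_{t+1}e(X_{t+1})$, the first identity in (8) completes the induction. □

To sum this bound over $w$, we use the *$T$-rounded algorithm*, whose gains are $T^{-4}\lceil T^4\gamma_t\rceil$. For this algorithm, $W_t$ takes at most $T^C$ values when $t\le T$, and the estimates (7) remain valid up to time $T$, apart from negligible errors.

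While the samples of the rounded and original algorithms agree, their log-weights differ by at most $T^{-3}$. Also $\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|\le2\max_i|\theta_i-\theta_i'|$. The two algorithms can therefore be coupled so that their samples agree up to time $T$ with probability at least $1-2T^{-2}$. Taking $T=t\ge2$ and using Lemma 1 and (8), we obtain for the original algorithm and every measurable $B$

$$P(X_t\in B)\le t^Ce^{C\Gamma_t}p(B)+2t^{-2},\qquad E[v(\theta_t,X_t)1_B(X_t)]\le t^Ce^{\kappa\Gamma_t}p(B)+Ct^{-2}. \tag{9}$$

The next lemma is a variant of the weak Poincaré inequality of Röckner and Wang (2001), and uses the spectral argument familiar from that theory.

**Lemma 2** *For each $\eta>0$, there are decreasing sets $B_t$ and numbers $r_t$, defined for large $t$, such that $p(B_t)=O(e^{-(\kappa+\varepsilon/2)\Gamma_t})$, $\gamma_tr_t=O(t^{-c})$, and*

$$\mathrm{Var}_p(u)\le r_t\mathcal E_0(u)+\eta\,p(u^2)+2p(u^21_{B_t}),\qquad u\in L^2(p). \tag{10}$$

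PROOF: Put $n=\lfloor t^{1-\varepsilon}\rfloor$, $r'_t=\max\{2,\,8n/(\varepsilon\Gamma_t)\}$ and $\beta_n(x)=\|K^n(x,\cdot)-p\|$. By reversibility, the measure $p(dx)\,|K^n(x,\cdot)-p|(dx')$ is symmetric, with marginal $2\beta_np$. The Cauchy-Schwarz inequality then gives $\mathrm{Var}_p(K^nu)\le4p(\beta_nu^2)$.

Let $\Pi$ be centering followed by the spectral projection of $K$ on $[1-1/r_t',1]$. Then

$$\mathrm{Var}_p(u)\le r_t'\mathcal E_0(u)+\|\Pi u\|_2^2,\qquad \|\Pi u\|_2^2\le e^{4n/r_t'}\,\mathrm{Var}_p(K^nu)\le4e^{\varepsilon\Gamma_t/2}p(\beta_nu^2).$$

Let $B_t'=\{8e^{\varepsilon\Gamma_t/2}\beta_n>\eta\}$. Apply the last bound to the part of $u$ outside $B_t'$, and use $\|\Pi\|\le1$ for the part inside. This gives (10) with $r_t'$ and $B_t'$. By (M), $p(B_t')\le8\eta^{-1}e^{-(\kappa+\varepsilon/2)\Gamma_t}$.

Now take $B_t=\bigcup_{2^j\ge t}B'_{2^j}$, and $r_t=r'_{2^j}$ for the least $2^j\ge t$. The bound on $p(B_t)$ follows from (7). The bound on $\gamma_tr_t$ follows from $\Gamma_t\ge t\gamma_t$ and (G). □

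Fix $\zeta>0$. Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,\zeta]$ and $\Psi'=1$ on $[2\zeta,\infty)$. Put $U=\Psi(V)$. Then $V-2\zeta\le U\le(V-\zeta)_+$, and $U$ has bounded first and second derivatives. Let $d_\theta(x)=\langle\nabla U(\theta),e(x)-\pi\rangle$.

**Lemma 3** *There are $\eta,c_1,C_1>0$ such that, with $B_t$ and $r_t$ from Lemma 2, all $\theta\in\mathcal H$ and all non-negative $u\in L^2(p)$ satisfy*

$$p_\theta\big[\{d_\theta-C_1v(\theta,\cdot)1_{B_t}+c_1\}u^2\big]\le C_1r_t\mathcal E_\theta(u)+C_11\{V(\theta)\le2\zeta\}\,p_\theta(u)^2 .$$

PROOF: Let $\omega=\min_x p_\theta(x)/p(x)\le1$. Then $\mathcal E_\theta\ge\omega\mathcal E_0$ and $c\,\omega p\le v(\theta,\cdot)p_\theta\le C\omega p$. Multiplying (10) by $\omega$ gives

$$\omega\mathrm{Var}_p(u)\le r_t\mathcal E_\theta(u)+\eta\,p_\theta(u^2)+Cp_\theta\{v(\theta,\cdot)1_{B_t}u^2\}.$$

Since $\eta$ can be taken small, it suffices to find $c_2>0$ such that

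$$p_\theta\{(d_\theta+c_2)u^2\}\le C\omega\mathrm{Var}_p(u)+C1\{V(\theta)\le2\zeta\}\,p_\theta(u)^2. \tag{11}$$

If $V(\theta)\le2\zeta$, then $p_\theta/p$ is bounded above and below, and (11) follows from $p(u^2)=\mathrm{Var}_p(u)+p(u)^2$.

Suppose $V(\theta)>2\zeta$. Then $d_\theta=v(\theta,\cdot)-\bar v$, where $\bar v=\sum_i\pi_iv_i\ge\min_i\pi_i$. With $z=\theta-\breve\theta$,

$$\frac{p_\theta\{v(\theta,\cdot)\}}{\bar v}=\Big(\sum_i\pi_ie^{z_i}\sum_i\pi_ie^{-z_i}\Big)^{-1}\le1-c,$$

because on $\mathcal H$ the product exceeds 1 for $z\ne0$ and tends to infinity with $|z|$. Thus $p_\theta(d_\theta)\le-2c_2$ for a constant $0<c_2\le\min_i\pi_i$.

Write $(d_\theta+c_2)p_\theta=\omega hp$. The function $h$ is constant on each $E_i$, is bounded above by a constant $C_2$, and has $p(h)\le-c_2$. Let $\bar h=\max\{h,-(C_2+c_2)/\min_ip(E_i)\}$. Then $|\bar h|\le C$, and still $p(\bar h)\le-c_2$. Expanding $u$ about its mean,

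$$p(hu^2)\le p(\bar hu^2)\le-c_2p(u)^2+Cp(u)\mathrm{Var}_p(u)^{1/2}+C\mathrm{Var}_p(u)\le C\mathrm{Var}_p(u).$$

This proves (11). □

The next lemma adapts the standard Dirichlet form bound for Feynman-Kac semigroups (see Kipnis and Landim, 1999, Appendix 1) to the joint chain of samples and weights.

Let $\mathcal Y$ be a countable set of labels, each carrying a vector $\theta(y)\in\mathcal H$, and put $\mu(dx,y)=p_{\theta(y)}(dx)$. Let $Z_t=(X_t,Y_t)$, $T_1\le t\le T$, be a Markov chain with kernels $P_t$. Suppose there are bijections $S_t(x,\cdot)$ of $\mathcal Y$, depending on $x$ only through $J(x)$, such that $\theta(S_t(x,y))=\theta(y)+\gamma_{t+1}\{e(x)-\pi\}$ and

$$\mu P_t\le(1+C\gamma_t)\mu,\qquad P_t\big((x,y);\,dx',\,S_t(x',y)\big)\ge\tfrac12K_{\theta(y)}(x,dx'). \tag{12}$$

Let $|\phi_t|\le4$, and let $\bar\phi_t(x,y)$ be a bounded function that dominates both $\phi_t(x,y)$ and $\phi_{t+1}(x,S_t(x,y))$. Given a non-negative function $\Xi_{T_1}$ of $Z_{T_1}$, put

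$$\Xi_t=\Xi_{T_1}\exp\Big[\frac12\sum_{k=T_1}^{t-1}\{\phi_k(Z_k)+\phi_{k+1}(Z_{k+1})\}\Big].$$

Let $f_t$ be the $\mu$-density of the measure $E[\Xi_t;Z_t\in\cdot\,]$, and assume $f_{T_1}\in L^2(\mu)$.

**Lemma 4** *Put $F_t=f_te^{\phi_t/2}$ and $u_y(x)=[\frac12F_t(x,y)^2+\frac12F_{t+1}(x,S_t(x,y))^2]^{1/2}$. Then, with norms in $L^2(\mu)$,*

$$(1-C\gamma_t)\|f_{t+1}\|^2\le\|f_t\|^2+\sum_y\big[2p_{\theta(y)}\{\bar\phi_t(\cdot,y)u_y^2\}-\mathcal E_{\theta(y)}(u_y)\big].$$

PROOF: By (12), $P_t$ is bounded on $L^2(\mu)$. Hence $f_{t+1}=e^{\phi_{t+1}/2}P_t^*F_t$ lies in $L^2(\mu)$, and

$$2\|f_{t+1}\|^2=2\mu(F_tP_tF_{t+1})=\|F_t\|^2+\mu P_t(F_{t+1}^2)-\iint\{F_t(z)-F_{t+1}(z')\}^2\mu(dz)P_t(z,dz').$$

For fixed $y$, write $F(x)=F_t(x,y)$ and $G(x)=F_{t+1}(x,S_t(x,y))$. The triangle inequality in $\mathbb R^2$ gives

$$\tfrac12\{F(x)-G(x')\}^2+\tfrac12\{G(x)-F(x')\}^2\ge\{u_y(x)-u_y(x')\}^2 .$$

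By (12) and reversibility, the double integral is therefore at least $\sum_y\mathcal E_{\theta(y)}(u_y)$.

Next, $\mu P_t(F_{t+1}^2)\le\|F_{t+1}\|^2+C\gamma_t\|f_{t+1}\|^2$. Since $1-e^{-\phi}\le\phi$, we have $\|F_k\|^2\le\|f_k\|^2+\mu(\phi_kF_k^2)$ for $k=t,t+1$. In the term $\mu(\phi_{t+1}F_{t+1}^2)$, change labels by $S_t$. This changes the density of $\mu$ by a factor $1+O(\gamma_t)$. Bounding both potentials by $\bar\phi_t$ gives the result. □

When $t\gamma_t$ is bounded, the factor $t^C$ in (9) would spoil the exponent. The last lemma removes it.

**Lemma 5** *Suppose $t\gamma_t$ is bounded. For each $\varepsilon'>0$ there is $c'>0$ such that, for all large $T$ and all measurable $B$,*

$$\sum_{T/2<t\le T}\gamma_tE[v(\theta_t,X_t)1_B(X_t)]\le T^{\varepsilon'}e^{\kappa\Gamma_T}p(B)+T^{-c'}.$$

PROOF: We may use the $T$-rounded algorithm, which changes the left side by $O(T^{-1})$. Let $\delta=T^{-\varsigma}$ with $0<\varsigma<1/4$, and let $T_1=\lceil\delta^{-2}\rceil$. Then $\Gamma_T\le C\log T$, and $\gamma_t\le C\delta^2$ for $t\ge T_1$. Sums over $t$ below run from $T_1$ to $T$.

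• **A coarse copy of the weights.** The quadratic form $Q(\Delta)=\frac12|\Delta-s(\Delta)\pi|^2+\frac12s(\Delta)^2$ is positive definite. It satisfies

$$\partial_iQ(w-n)=\theta_i(w)-\theta_i(n)+\lambda(w-n), \tag{13}$$

where $\lambda$ is a linear function that does not depend on $i$. Let $[\,\cdot\,]_r$ denote truncation to $[-r,r]$, and put

$$\rho_t(x,w,n)=\frac{\gamma_t}{\delta}\exp\big\{[\partial_{J(x)}Q(w-n)]_1\big\}\le C\delta .$$

We construct $N_t\in\delta\mathbb Z^m$ using extra randomness, without affecting the algorithm. Let $N_{T_1}^-$ be a non-negative lattice point within $C\delta$ of $W_{T_1}$, with $s(N_{T_1}^-)=s_0:=\delta\lfloor\Gamma_{T_1}/\delta\rfloor$. For $t>T_1$, let $N_t^-=N_{t-1}$. Once $X_t$ and $W_t$ are known, start from $n=N_t^-$ and repeat the following trial, with $\rho=\rho_t(X_t,W_t,n)$: move to $n+\delta e(X_t)$ with probability $\rho/(1+\rho)$, and otherwise stop. Let $N_t$ be the final value. Put $Z_t=(X_t,W_t,N_t)$ and $\Delta_t=W_t-N_t$.

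The probability of moving on from a point is $\rho$ times the probability of stopping there. Hence, for bounded $\chi$ and conditionally on everything before these trials,

$$E\{\chi(X_t,N_t)-\chi(X_t,N_t^-)\}=E\big[\rho_t(Z_t)\{\chi(X_t,N_t+\delta e(X_t))-\chi(X_t,N_t)\}\big]. \tag{14}$$

The chain $Z_t$ satisfies (12), with labels $(w,n)\in T^{-4}\mathbb Z^m\times\delta\mathbb Z^m$ carrying $\theta(w)$, and $S_t(x,(w,n))=(w+\gamma_{t+1}e(x),n)$. Indeed, the trials make no move with probability at least $1/2$. Also, $\rho_t$ differs by $O(\gamma_t)$ between neighboring lattice points. The transition matrix of the trials therefore has column sums $1+O(\gamma_t+\gamma_t^2/\delta^2)=1+O(\gamma_t)$.

• **The copy stays close.** Let $\tau$ be the first $t\in[T_1,T]$ with $Q(\Delta_t)>\delta^{1/2}$, and let $\tau=T+1$ if there is none. Suppose $T_1<t\le\min(\tau,T)$, and condition on the past and on $X_t$. Put $\xi=\partial_{J(X_t)}Q(\Delta_{t-1})$. The number $k$ of moves at time $t$ satisfies $Ek=(\gamma_t/\delta)\{e^\xi+O(\delta)\}$ and $Ek^2=O(\gamma_t/\delta)$. Since $\Delta_t=\Delta_{t-1}+(\gamma_t-k\delta)e(X_t)$,

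$$E\{Q(\Delta_t)-Q(\Delta_{t-1})\}\le\gamma_t\xi(1-e^\xi)+C\gamma_t\delta\le C\gamma_t\delta .$$

Also $EQ(\Delta_{T_1})\le C\delta^2$. Optional stopping gives

$$P(\tau\le T)\le C\delta^{1/2}\log T. \tag{15}$$

For $t<\tau$ we have $|\Delta_t|\le C\delta^{1/4}$, so the truncation in $\rho_t(Z_t)$ is inactive. Moreover $N_t$ then lies in the set $\mathcal N=\{n\in\delta\mathbb Z^m:n\ge0,\ s(n)\le\Gamma_T+1\}$, which has at most $(C\delta^{-1}\log T)^m$ points.

• **A test function.** By (9) and the coupling, $P(X_{T_1}\in B')\le T_1^Cp(B')+4T_1^{-2}$ for all $B'$. Let $\mathcal X_0$ be the set on which the $p$-density of $X_{T_1}$ is at most $2T_1^C$. Taking $B'$ to be its complement gives $P(X_{T_1}\notin\mathcal X_0)\le8T_1^{-2}$.

For a number $M$, define $F(x,n)$ by

$$MA(x,n)F(x,n)\,p(dx)=\begin{cases}\sum_tE[\rho_t(Z_t);\ t<\tau,\ X_t\in dx,\ N_t=n],&s(n)\ge s_0,\\[2pt] 1_{\mathcal X_0}(x)\,P\{X_{T_1}\in dx,\ N_{T_1}^-=n+\delta e(x)\},&s(n)<s_0.\end{cases}$$

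In the second case, $A\ge T_1^{-C}$ wherever the right side is non-zero. We can thus take $M=T_1^C$ so that $F\le1$ when $s(n)<s_0$. The function $F$ is bounded by Lemma 1, and it vanishes for all but finitely many $n$.

Let $h(u)=(1-1/u)_+$, with $h(0)=0$, and let $H(u)=\int_0^uh$. For $u,u'\ge0$,

$$(u+u')\,|h(u)-h(u')|\le2|u-u'|,\qquad u\le2+2H(u). \tag{16}$$

Put $j(n)=1-s(n)/(\Gamma_T+2)$ and $\chi(x,n)=j(n)h(F(x,n))$. Then $0\le\chi\le1$, and $\chi=0$ when $s(n)<s_0$. A superscript $+$ will denote evaluation at $n+\delta e(x)$.

Add the increments of $\chi$ caused by the trials at times $t\le\tau$ and by the moves $X_t\to X_{t+1}$ at times $t<\tau$. The sum telescopes, and is at least $-\chi(X_{T_1},N_{T_1}^-)$. Take expectations and use (14). The term $t=\tau$ and the event $X_{T_1}\notin\mathcal X_0$ contribute at most $C\delta$. We obtain

$$0\le I_1+I_2+C\delta, \tag{17}$$

where

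$$I_1=M\sum_np\{AF(\chi^+-\chi)\},\qquad I_2=\sum_tE\Big[\int\{\chi(x',N_t)-\chi(X_t,N_t)\}k_{\theta_t}(X_t,x')\,dx';\ t<\tau\Big].$$

The initial value of $\chi$ is accounted for by the terms of $I_1$ with $s(n)<s_0$.

• **The term $I_1$.** Put $\tilde H(u)=uh(u)-H(u)$. Convexity of $H$ gives $Fh(F^+)\le H(F)+\tilde H(F^+)$, so

$$F(\chi^+-\chi)\le(j^+-j)H(F)+j^+\tilde H(F^+)-j\tilde H(F).$$

Both sides vanish where $j^+<0$. By (8), $A^+=A$, so the last two terms cancel when multiplied by $A$ and summed over $n$. Therefore

$$I_1\le-\frac{\delta M}{\Gamma_T+2}\sum_np\{AH(F)\}. \tag{18}$$

• **The term $I_2$.** Let $\gamma(n)$ be the gain at a time $k\in[T_1,T]$ that minimizes $|\Gamma_k-s(n)|$. For $t<\tau$, the first estimate in (7) gives $\gamma_t/\gamma(N_t)=1+O(\delta^{1/4})$. For each label $(w,n)$, define the symmetric function

$$\eta_t(x,x')=\Big[1-\frac{\gamma_t}{\gamma(n)}\,e^{\lambda(w-n)}\,\frac{c_{\theta(n)}(x,x')}{c_{\theta(w)}(x,x')}\Big]_{\bar\eta},$$

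with $\eta_t=0$ where the denominator vanishes. Here $\bar\eta=C\delta^{1/4}$ is chosen so that the truncation is inactive at $(W_t,N_t)$ for $t<\tau$. At such labels, (13) gives

$$(1-\eta_t)k_{\theta(w)}(x,x')=\frac{\delta\rho_t(x,w,n)}{\gamma(n)}\,k_{\theta(n)}(x,x'). \tag{19}$$

Write $\nabla\chi=\chi(x',n)-\chi(x,n)$, and define

$$R_t(x,w,n)=\int\eta_t\,\nabla\chi\;k_{\theta(w)}\,dx',\qquad D(x,w,n)=\int(\nabla\chi)^2k_{\theta(w)}\,dx',$$

and $\mathcal D=\sum_tE[D(Z_t);t<\tau]$. By symmetry, the monotonicity of $h$, and (16),

$$\iint c_{\theta(n)}F(x,n)\nabla\chi=-\frac12\iint c_{\theta(n)}\nabla F\,\nabla\chi\le-\frac12\iint c_{\theta(n)}F(x,n)(\nabla\chi)^2 .$$

Multiply by $\delta Me^{\ell(n)}/\gamma(n)$ and sum over $s(n)\ge s_0$. By (19) and the definition of $F$, this gives

$$I_2-\sum_tE[R_t(Z_t);t<\tau]\le-\tfrac12(1-\bar\eta)\mathcal D. \tag{20}$$

To bound the sum, apply Lemma 4 with $\Xi_{T_1}=1$ and $\phi_t=R_t/\bar\eta-3D$. Replacing $(t,w)$ by $(t+1,w+\gamma_{t+1}e(x))$ changes $k_{\theta(w)}$ by a factor $1+O(\gamma_t)$ and changes $\eta_t$ by $O(\gamma_t)$. It thus changes $R_t$ by at most $C\gamma_tD^{1/2}$, and $D$ by a factor $1+O(\gamma_t)$. Since $\gamma_t\le\bar\eta^2$, we may take $\bar\phi_t=R_t/\bar\eta-D+C\gamma_t$.

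For $u\ge0$ and $\theta=\theta(w)$, the symmetry of $\eta_t$ gives

$$p_\theta(R_tu^2)=\frac12\iint\eta_t\nabla\chi\,\{u(x)^2-u(x')^2\}\,p_\theta(dx)k_\theta(x,x')\,dx'\le\bar\eta\Big\{p_\theta(Du^2)+\frac12\mathcal E_\theta(u)\Big\}.$$

Lemma 4 now yields $\|f_{t+1}\|^2\le(1+C\gamma_t)\|f_t\|^2$. Lemma 1 gives $\|f_{T_1}\|\le T^C$, so $\|f_t\|\le T^C$ throughout. At most $T^C$ labels are possible on $\{t<\tau\}$, so $E[\Xi_t;t<\tau]\le T^C$ by the Cauchy-Schwarz inequality. Summing over the possible values of $\tau$ gives $E\exp\{\sum_{t<\tau}\phi_t(Z_t)\}\le T^C$. By Jensen's inequality,

$$\sum_tE[R_t(Z_t);t<\tau]\le\bar\eta\,(3\mathcal D+C\log T).$$

For large $T$, this and (20) give $I_2\le C\bar\eta\log T$.

• **Conclusion.** By (17) and (18), $\delta M\sum_np\{AH(F)\}\le C\delta^{1/4}\log^2T$. For $t<\tau$ we have $\gamma_t\le C\delta\rho_t(Z_t)$ and $v(\theta_t,\cdot)\le Cv(\theta(N_t),\cdot)$. Hence, by (16) and (8),

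$$\begin{aligned}\sum_t\gamma_tE[v(\theta_t,X_t)1_B(X_t);t<\tau]&\le C\delta M\sum_{n\in\mathcal N}p\{1_B\,v(\theta(n),\cdot)AF\}\\&\le CM|\mathcal N|\,e^{\kappa\Gamma_T}p(B)+C\delta^{1/4}\log^2T .\end{aligned}$$

By (15), the times $t\ge\tau$ add at most $C\delta^{1/2}\log^2T$. Finally, $M|\mathcal N|\le T^{C\varsigma}$ for large $T$. Taking $\varsigma$ small proves the lemma. □

### III. Proof of Theorem A.1

PROOF: • **Reduction to $X_0\sim p$.** Conditions (G) and (M) are inherited by the shifted gains $\{\gamma_{s+t}\}_{t\ge1}$. The case $X_0\sim p$ therefore gives convergence from $p$-almost every state, for any starting time and any starting weights.

Now let $X_0$ be as in the theorem. While proposals are rejected, the differences $\theta_{t,J(X_0)}-\theta_{ti}$ do not decrease, so neither does the acceptance probability. Some proposal is thus accepted almost surely. The first accepted state has a density, and the corresponding time and weights take countably many values. By the Markov property, it suffices to treat $X_0\sim p$.

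• **Time spent in the exceptional sets.** Fix $\zeta>0$, and take $U$, $B_t$, $r_t$, $c_1$ and $C_1$ as in Lemma 3. We claim that

$$\sum_t\gamma_tv(\theta_t,X_t)1_{B_t}(X_t)<\infty\quad\text{almost surely.} \tag{21}$$

If $t\gamma_t\to\infty$, then $\log t=o(\Gamma_t)$, and the sum has finite mean by (9) and Lemma 2. Otherwise $t\gamma_t$ is bounded, and we apply Lemma 5 with $T=2^j$, $B=B_{T/2}$ and $\varepsilon'=\varepsilon\gamma_1/4$. Here $\Gamma_T-\Gamma_{T/2}\le C$ and $\Gamma_T\ge\gamma_1\log T$, so $e^{\kappa\Gamma_T}p(B)\le CT^{-\varepsilon\gamma_1/2}$. The resulting bounds are summable in $j$, which proves (21).

• **An exponential estimate.** Consider the $T$-rounded algorithm, with $T_1=\lceil T^\varsigma\rceil$ and $\Lambda=\log^2T$. Take the labels $Y_t=W_t\in T^{-4}\mathbb Z^m$ and $S_t(x,w)=w+\gamma_{t+1}e(x)$. Then (12) holds. Put $\Xi_{T_1}=\exp\{\Lambda U(\theta_{T_1})\}$ and

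$$\phi_t(x,w)=\Lambda\big\{U(\theta(w))-U(\theta(w-\gamma_te(x)))-C_1\gamma_tv(\theta(w),x)1_{B_t}(x)\big\}.$$

For large $T$, we have $|\phi_t|\le1$. By telescoping,

$$\log\Xi_t=\Lambda\{U(\theta_t)-C_1L_t\}+O(1),\qquad L_t=\sum_{T_1<k\le t}\gamma_kv(\theta_k,X_k)1_{B_k}(X_k). \tag{22}$$

By Taylor's formula, (7), and $B_t\supset B_{t+1}$, for large $T$ we may take

$$\bar\phi_t(x,w)=\Lambda\gamma_t\{d_{\theta(w)}(x)-C_1v(\theta(w),x)1_{B_{t+1}}(x)+c_1/2\}.$$

Also $2C_1\Lambda\gamma_tr_{t+1}\le1$ for $T_1\le t<T$. Lemmas 3 and 4 therefore give

$$(1-C\gamma_t)\|f_{t+1}\|^2\le\|f_t\|^2-c_1\Lambda\gamma_t\sum_wp_{\theta(w)}(u_w^2)+C\Big\{\sum_{w:\,V(\theta(w))\le2\zeta}p_{\theta(w)}(u_w)\Big\}^2 .$$

The first sum is at least $\|f_t\|^2/6$. As in the method of Nash (1958), the second sum is controlled by the total mass. It is at most

$$CE[\Xi_t;V(\theta_t)\le2\zeta]+CE[\Xi_{t+1};V(\theta_{t+1})\le3\zeta]\le Ce^{2\zeta\Lambda},$$

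by (22). Since $\Lambda\to\infty$, for large $T$ we have

$$\|f_{t+1}\|^2\le(1-c\Lambda\gamma_t)\|f_t\|^2+Ce^{4\zeta\Lambda}.$$

Lemma 1 and $U(\theta_{T_1})\le C\Gamma_{T_1}$ give $\|f_{T_1}\|^2\le e^{C\Lambda\Gamma_{T_1}}$. By (7), we can fix $\varsigma$ so small that $C\Gamma_{T_1}\le c(\Gamma_T-\Gamma_{T_1})$ for large $T$. Iteration then gives $\|f_T\|^2\le CTe^{4\zeta\Lambda}$.

As $W_T$ takes at most $T^C$ values, $E\Xi_T\le T^Ce^{2\zeta\Lambda}$. By (22) and Markov's inequality,

$$P\{U(\theta_T)-C_1L_T>3\zeta\}\le T^Ce^{-\zeta\log^2T}.$$

• **Convergence.** When the samples of the rounded and original algorithms agree, their values of $U(\theta_T)-C_1L_T$ differ by $O(T^{-2})$. For the original algorithm, it follows that $\sum_TP\{U(\theta_T)-C_1L_T>4\zeta\}<\infty$.

By (21), $L_T\to0$ almost surely. The Borel-Cantelli lemma gives $\limsup_TU(\theta_T)\le4\zeta$, and hence $\limsup_TV(\theta_T)\le6\zeta$, almost surely. Letting $\zeta\to0$ along a sequence proves (4). Cases (i) and (ii) satisfy (M), as noted in Section 2. □

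### IV. Proof of Theorem A.2

PROOF: • **Mixing in Example 1.** For $y\ge1$,

$$\bar\theta_{y,J(y+1)}=\bar\theta_{y+1,J(y+1)}-\{(y+1)^4-y^4\}(1-\pi_{J(y+1)}).$$

Summation by parts gives $\bar W_x=x^4u^*+o(x^4)$. Summing the logarithm of (6), we obtain

$$\log\{\psi(x)/T_x\}=\bar\theta_{x,J(x)}-\ell(\bar W_x)+O(x^3)\le-\kappa x^4+o(x^4).$$

Thus $\psi(x)\le T_x^{1-\kappa t_0+o(1)}$, and $\psi$ is summable.

Under $K$, proposals of the state 0 are always accepted, and $K(0,0)\ge3/4$. Start two copies of the chain independently from $p$. Couple them so that, from $(x,x')$, both jump to 0 with probability $\min\{K(x,0),K(x',0)\}$, and so that they stay together after meeting. Among the first $n$ steps, the expected number at which either copy exceeds $L$ is at most $2n\,p(x>L)$. Hence

$$\beta(n)\le4\,p(x>L)+\{1-q(L,0)\}^{n/2}.$$

Fix $\varepsilon'\in(0,1)$, and take the largest $L$ with $T_L\le n^{1-\varepsilon'}$. The first term is at most $n^{(1-\varepsilon')(1-\kappa t_0)+o(1)}$, and the second decays faster than any power of $n$. This gives the stated rate.

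• **Escape in Example 1.** Let $\tau_x$ be the number of iterations from the first arrival at $x\ge2$ until a state other than $x$ is proposed. The proposals do not depend on the weights. We may therefore generate these waiting times and proposals in advance, independently over $x$. The variable $\tau_x$ is geometric with success probability $(1+2x^{-2})/(4T_x)$. With probability at least $1-C/x^2$, the proposal is $x+1$ and

$$T_x/x^2\le\tau_x\le2x^2T_x. \tag{23}$$

For large $x_1$, this holds for all $x\ge x_1$ with positive probability. Independently, and also with positive probability, the run begins with $X_1=0$ and then passes through $1,\ldots,x_1$ in order, spending $\tau_y=\lceil T_y\rceil$ iterations at each $y<x_1$. These values also satisfy (23). Work on the intersection of the two events.

Suppose the sampler has advanced to $x$, and put $n_y=1+\tau_1+\cdots+\tau_y$. By (23), $\Gamma_{n_y}=y^4+O(\log(y+1))$ for $y\le x$. Hence

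$$\theta_{n_x}=\bar\theta_x+O(x\log(x+1)),$$

with a constant that does not depend on $x_1$. By (6), the logarithm of the acceptance ratio for the move to $x+1$ is $x^2+O(x\log(x+1))$. This is positive for all $x\ge x_1$ if $x_1$ is large.

By induction, every forward move is accepted, so $X_t\to\infty$. During the stay at $x$, the coordinate $\theta_{t,J(x)}$ increases by $(1-\pi_{J(x)})\{4x^3+o(x^3)\}$. Thus $\theta_t$ is unbounded.

• **Mixing in Example 2.** Here $K(x,x+1)=(x+1)^{-\nu}/8$, and $K(x,x-1)=x^{-\nu}/4$ for $x\ge2$. The function $f(x)=2^{x/2}$ satisfies $p(f)<3$, and $Kf(x)\le(1-0.02x^{-\nu})f(x)$ for $x\ge2$.

Start two copies independently from $p$, and couple them so that at most one moves at each step until they meet. They meet by the time the upper copy reaches 1. Separating the paths that exceed $L$ from those that stay in $\{2,\ldots,L\}$ gives

$$\beta(n)\le2(n+1)2^{-L}+6(1-0.02L^{-\nu})^n .$$

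Since $1-b\nu=b$, the choice $L=\lceil n^b\rceil$ gives the stated rate.

• **Escape in Example 2.** Fix $\xi\in(b,1-a)$, so that $\xi+\nu\xi>1$. Generate the proposal from $X_t$ with an independent uniform variable $u_t$. It is forward if $u_t\le1/4$, and backward if $u_t>1-X_t^{-\nu}/4$ and $X_t\ge2$. Let $\Omega_s$ be the event that, for every $t\ge s$,

(a) one of $u_t,\ldots,u_{t+\lfloor t^a\rfloor}$ is at most $1/4$;

(b) $\#\{k\in[s,t]:u_k>1-k^{-\nu\xi}\}\le t^\xi$.

Then $P(\Omega_s)\to1$. For (a), this follows from a union bound. For (b), it follows from $\sum_kk^{-\xi-\nu\xi}<\infty$ and Kronecker's lemma.

Take $s$ large. With positive probability, the first $s$ moves are all forward and $\Omega_s$ occurs. On this event we show by induction that $X_t\ge t^\xi$ for all $t\ge s$.

Suppose that $X_k\ge k^\xi$ for $s\le k\le t$. In particular $X_k>m$. Put $y_k=\theta_{k,J(X_k)}-\theta_{k,J(X_k+1)}$. For $s<k\le t$,

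$$y_k=\pm y_{k-1}+d_k,\qquad c\gamma_k\le d_k\le2\gamma_k,$$

with the minus sign exactly when the sampler moves. A forward proposal from $X_k$ is accepted if $y_k\ge L:=\log2+\nu\log(X_0+t+1)$.

Divide $s,\ldots,t$ into $R$ maximal intervals of constant position. Let $z_j$ be the last value of $y$ in the $j$th interval, and let $z_0=-y_s$. Once $y_k\ge L$, property (a) ends the interval within $\lfloor k^a\rfloor$ further steps, during which $y$ increases by at most $C$. Hence $z_j\le\max(L,-z_{j-1})+C$. Taking positive parts gives

$$z_j+z_{j-1}\le2(L+C)+|z_{j-1}|-|z_j| .$$

The left sides sum to $\sum_{s<k\le t}d_k\ge c(\Gamma_t-\Gamma_s)$, and $|z_0|\le C\Gamma_s$. Therefore $R\ge ct^{1-a}/\log t-Cs^{1-a}$. By (b), at most $t^\xi$ of the $R-1$ moves are backward. Thus

$$X_{t+1}\ge s+R-2t^\xi-2\ge(t+1)^\xi,$$

provided $s$ was chosen large enough. This completes the induction.

Finally, consider the event that $X_t\ge t^\xi$ for all large $t$ and that $\theta_t$ is bounded. On this event, the conditional probability of a forward move at time $t$ is $O(t^{-\nu\xi})$. The conditional Borel-Cantelli lemma gives $\sum_tt^{-\xi}1\{X_{t+1}>X_t\}<\infty$ almost surely there. Kronecker's lemma then gives $X_t=o(t^\xi)$, a contradiction. Hence $\theta_t$ is almost surely unbounded on the escape event. □

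## References

Amir, G., Benjamini, I., Gurel-Gurevich, O. and Kozma, G. (2020), "Random Walk in Changing Environment," *Stochastic Processes and their Applications*, 130, 7463-7482.

Andrieu, C., Moulines, É. and Priouret, P. (2005), "Stability of Stochastic Approximation Under Verifiable Conditions," *SIAM Journal on Control and Optimization*, 44, 283-312.

Andrieu, C., Tadić, V.B. and Vihola, M. (2015), "On the Stability of Some Controlled Markov Chains and Its Applications to Stochastic Approximation with Markovian Dynamic," *Annals of Applied Probability*, 25, 1-45.

Andrieu, C. and Vihola, M. (2014), "Markovian Stochastic Approximation with Expanding Projections," *Bernoulli*, 20, 545-585.

Atchadé, Y.F. and Fort, G. (2010), "Limit Theorems for Some Adaptive MCMC Algorithms with Subgeometric Kernels," *Bernoulli*, 16, 116-154.

Atchadé, Y.F. and Fort, G. (2012), "Limit Theorems for Some Adaptive MCMC Algorithms with Subgeometric Kernels: Part II," *Bernoulli*, 18, 975-1001.

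Atchadé, Y.F. and Liu, J.S. (2010), "The Wang-Landau Algorithm in General State Spaces: Applications and Convergence Analysis," *Statistica Sinica*, 20, 209-233.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2015), "Convergence of the Wang-Landau Algorithm," *Mathematics of Computation*, 84, 2297-2327.

Fort, G., Jourdain, B., Lelièvre, T. and Stoltz, G. (2017), "Self-Healing Umbrella Sampling: Convergence and Efficiency," *Statistics and Computing*, 27, 147-168.

Jacob, P.E. and Ryder, R.J. (2014), "The Wang-Landau Algorithm Reaches the Flat Histogram Criterion in Finite Time," *Annals of Applied Probability*, 24, 34-53.

Jarzynski, C. (1997), "Nonequilibrium Equality for Free Energy Differences," *Physical Review Letters*, 78, 2690-2693.

Kipnis, C. and Landim, C. (1999), *Scaling Limits of Interacting Particle Systems*, Berlin: Springer.

Łatuszyński, K., Roberts, G.O. and Rosenthal, J.S. (2013), "Adaptive Gibbs Samplers and Related MCMC Methods," *Annals of Applied Probability*, 23, 66-98.

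Liang, F. (2010), "Trajectory Averaging for Stochastic Approximation MCMC Algorithms," *Annals of Statistics*, 38, 2823-2856.

Liang, F., Liu, C. and Carroll, R.J. (2007), "Stochastic Approximation in Monte Carlo Computation," *Journal of the American Statistical Association*, 102, 305-320.

Nash, J. (1958), "Continuity of Solutions of Parabolic and Elliptic Equations," *American Journal of Mathematics*, 80, 931-954.

Röckner, M. and Wang, F.-Y. (2001), "Weak Poincaré Inequalities and $L^2$-Convergence Rates of Markov Semigroups," *Journal of Functional Analysis*, 185, 564-603.

Song, Q., Wu, M. and Liang, F. (2014), "Weak Convergence Rates of Population Versus Single-Chain Stochastic Approximation MCMC Algorithms," *Advances in Applied Probability*, 46, 1059-1083.

Wang, F. and Landau, D.P. (2001), "Efficient, Multiple-Range Random Walk Algorithm to Calculate the Density of States," *Physical Review Letters*, 86, 2050-2053.
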